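# Waveform Inversion Without a Smoothness Prior: Local Recovery Below the Reflectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-waveform inversion (FWI) estimates the wave velocity by fitting recorded traces. Engquist and Yang observed that FWI with the quadratic Wasserstein misfit and no regularization term recovers the velocity under a reflector, in a region that sends no echo to the surface. We prove an error bound that applies in such regions to every model that fits the data.

The setting is the constant-density acoustic equation in a half-space of dimension $d\ge2$. The true and trial media are merely measurable, lie between fixed positive bounds, and agree outside a compact set below the surface. The data come from one smooth mean-zero wavelet and two arbitrarily small surface patches.

Let $J$ be the misfit, $T$ the record length, and $\varepsilon=T^2J+e^{-T}\le1$. In any interior region, the $H^{-1}$ error of the squared slowness is at most twice a best-approximation error, plus a power of $\varepsilon$. The approximation is of the true medium alone, on a slightly larger region, by polynomials of degree proportional to $\log(1/\varepsilon)$. The factor two is optimal. The error therefore obeys a Hölder bound wherever the true medium is locally analytic, however rough the overburden. This bound extends across the analytic boundary of a body that has the largest admissible velocity and lies in slower analytic sediment. The mechanism is double scattering, and the Hölder bound fails in the Born approximation.

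## 1. Introduction

Seismic inversion infers the wave velocity $v$ in the subsurface from signals recorded at the surface. In FWI, the squared slowness $m=v^{-2}$ is sought as a solution of

$$
\min_m\ \{J(m)+\mathscr R(m)\}. \tag{1.1}
$$

Here $J$ compares simulated and observed traces, and $\mathscr R$ is a regularization term. The least-squares choice of $J$ suffers from cycle skipping. This led to the use of the quadratic Wasserstein distance $W_2$ [11, 12, 24], whose convexity has been studied for shifts and dilations of the data [13] and for simple families of velocities [19].

Engquist and Yang [13, Section 5] reported an effect that is unrelated to local minima. They set $\mathscr R=0$ and inverted a two-layer model from surface data. Although no echo comes from the interior of the lower layer, the $W_2$ inversion recovered much of it. They saw the same effect for a salt body. This raises a question that is independent of the optimization method. *Must a model that fits the data be accurate in such a region, when nothing prevents it from being rough?*

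The available theory suggests a pessimistic answer. For problems of this type the general stability is logarithmic [1], and this cannot be improved uniformly over smoothness classes [16, 20]. Better estimates use additional structure:

- smooth media with simple ray geometry and broadband data on the whole boundary [23];
- a large frequency band [5];
- a finite-dimensional class containing both media [6, 9];
- analyticity of the difference of the two media [18].

Variational source conditions [15] put the stronger smoothness assumption on the true medium, but they also use a penalty on the reconstruction. An unregularized iterate of (1.1) has none of these forms of smoothness, and the true Earth has reflectors.

Our main result, Theorem 4.5, is the estimate

$$
\|m-m_*\|_{H^{-1}(V)}\le 2\min_{\deg P\le\kappa\log(1/\varepsilon)}\|m_*-P\|_{H^{-1}(U)}+C\varepsilon^\alpha . \tag{1.2}
$$

Here $m_*$ is the true medium, $V\Subset U$ are any bounded regions strictly below the surface, $P$ ranges over polynomials, and $\varepsilon=T^2J(m)+e^{-T}\le1$. The two media need only be measurable, lie between fixed positive bounds, and coincide outside a compact subsurface set. The constants are uniform over all such pairs. Thus every model that fits the data is *locally* almost as accurate as the best polynomial approximation of the truth. We know of no earlier estimate for this problem in which the error in a region is controlled by the regularity of the true medium near that region alone.

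If $m_*$ is constant or analytic in $U$, then (1.2) is a Hölder estimate, whatever lies between $U$ and the surface (Corollary 5.1). No ray has to connect $U$ to the array. Theorem 5.3 carries the Hölder estimate across an analytic reflector when one side has the largest admissible velocity and the other is analytic and slower. This is the usual idealization of a salt body. In Section 6 we show that the factor two is optimal. We also show that the Hölder estimate fails for the linearized problem and for generic $C^\infty$ true media.

The reason for (1.2) is that the data already contain a regularization term. Single scattering determines polynomial moments of $m$. Double scattering then determines a localized $H^{-1}$ distance from $m$ to each polynomial of moderate degree.

The use of single scattering at low frequency goes back to Lavrent'ev [17] and rests on products of harmonic functions, as in Calderón's work [7]. Rigidity obtained from a quadratic term with a sign is as old as Ambarzumian's theorem [3]. We also use Ewald's splitting of the Newtonian kernel [14]. The new ingredient is Lemma 4.1, a partition of unity by positive, spatially localized quadratic forms, each of which is accessible from the data.

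We do not compute the exponent $\alpha$, which may be small, and we do not prove that a descent method reaches a small misfit. Our estimates also hold for the least-squares misfit. They therefore explain why the recovery in [13] is possible, but not why $W_2$ achieves it in fewer iterations.

## 2. Background

This section fixes the forward problem and the misfit, and states the published results that we use.

### 2.1 Full-waveform inversion

Let $d\ge2$ and $\Omega=\{x\in\mathbb R^d:x_d>0\}$. Fix $0<m_-<m_+$ and a compact set $K\subset\Omega$.

**Assumption 2.1.**

(i) The media $m,m_*:\Omega\to[m_-,m_+]$ are measurable, and $m=m_*$ outside $K$. We call such a pair *admissible*.

(ii) The sources and receivers fill open $(d-1)$-dimensional balls $\Gamma_s,\Gamma_r\subset\partial\Omega$ with disjoint closures.

(iii) The real wavelet $w\in C_c^\infty((0,\infty))$ is not identically zero, and $\int w=0$.

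We write $h=m-m_*$ and extend $h$ by zero to $\mathbb R^d$.

To impose the Neumann condition on $\partial\Omega$, extend the medium evenly in $x_d$. Let $u(x,t;y)$ be the causal solution of

$$
m\,\partial_t^2u-\Delta u=w(t)\delta_y\qquad\text{in }\mathbb R^d.
$$

The synthetic trace is $f(x,y,t)=u(x,t;y)$ for $(x,y)\in\Gamma_r\times\Gamma_s$. The observed trace $g$ is defined in the same way with $m_*$.

Let $G^m_\lambda$ be the Neumann Green's function of $-\Delta+\lambda m$ in $\Omega$, and let $\hat w$ be the Laplace transform of $w$. Then

$$
\int_0^\infty e^{-st}f(x,y,t)\,dt=\tfrac12\hat w(s)\,G^m_{s^2}(x,y),\qquad s>0. \tag{2.1}
$$

**Lemma 2.2 (Bounds on the traces).** *For $r>0$ and $j\ge0$, the function $\partial_t^ju(x,t;y)$ is bounded uniformly in $m$, in $t$, and in $x,y\in\mathbb R^d$ with $|x-y|\ge r$.*

*Proof.* The operator $\mathcal L=-m^{-1}\Delta$ is self-adjoint and nonnegative in $L^2(m\,dx)$. Put $e_1=(m-\Delta)^{-1}\delta_y$ and $e_{k+1}=(1+\mathcal L)^{-1}e_k$. The maximum principle gives

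$$
0\le e_1\le(m_--\Delta)^{-1}\delta_y,\qquad |(1+\mathcal L)^{-1}v|\le m_+(m_--\Delta)^{-1}|v|.
$$

By comparison with Bessel kernels, each $e_k$ is bounded on $|x-y|\ge r$, the function $e_d$ is bounded in $L^2$, and $(1+\mathcal L)^{-d}$ maps $L^2$ to $L^\infty$. All these bounds are uniform in $m$.

Let $w_k=(1-\partial_t^2)^{k-1}w$. Since $\int w_{2d+1}=0$, this function has a compactly supported primitive $\tilde w$. We claim that

$$
u=\sum_{k=1}^{2d}w_k(t)e_k+\int_0^t\tilde w(t')\,(1+\mathcal L)^{-d}\cos\big((t-t')\sqrt{\mathcal L}\big)e_d\,dt' .
$$

Indeed, with the convention $me_0=\delta_y$,

$$
(m\partial_t^2-\Delta)(w_ke_k)=w_k\,me_{k-1}-w_{k+1}\,me_k .
$$

The sum telescopes, and Duhamel's formula shows that the integral cancels the last term. Every term in the formula for $u$ is bounded. For time derivatives, replace $w$ by $w^{(j)}$. ∎

### 2.2 Optimal transport

By Lemma 2.2, all traces take values in a fixed interval $[-C_0,C_0]$. Let $\sigma$ be a $C^1$ function with $\sigma>0$ and $\sigma'>0$ on this interval. This covers the exponential and softplus scalings of [13], with or without an added constant. It also covers the linear scaling $\sigma(f)=f+b$ with $b>C_0$.

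For a record length $T\ge1$, set $\tilde f=\sigma(f)/\int_0^T\sigma(f)\,dt$. The trace-by-trace misfit and our measure of data error are

$$
J=\frac12\int_{\Gamma_s}\int_{\Gamma_r}W_2^2(\tilde f,\tilde g)\,dx\,dy,\qquad \varepsilon=T^2J+e^{-T}.
$$

We assume $\varepsilon\le1$ in all stability estimates.

For a bounded open set $U$, we measure model errors by

$$
\|v\|_{H^{-1}(U)}=\sup\Big\{\int v\varphi:\ \varphi\in C_c^\infty(U),\ \|\nabla\varphi\|_{L^2}\le1\Big\}.
$$

A weak norm is natural here, since nothing excludes fine oscillations of $m$. We also write

$$
E_n(m_*;U)=\min_{\deg P\le n}\|m_*-P\|_{H^{-1}(U)}.
$$

The positive constants $C,c,\alpha$ may change from line to line. They depend on $d,m_\pm,K,\Gamma_s,\Gamma_r,w,\sigma$ and on the fixed sets and cutoffs in use. Unless stated otherwise, they do not depend on $m$, $m_*$ or $T$.

### 2.3 Classical estimates

**The Cauchy problem** [2, Theorem 1.7]. Let $\mathcal D$ be a bounded connected open set, let $\Gamma$ be a flat open Lipschitz portion of its boundary, and let $\mathcal O\Subset\mathcal D$. Suppose $v\in H^1(\mathcal D)$ solves $\Delta v=qv$ with $|q|\le q_0$, and

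$$
\|v\|_{L^2(\mathcal D)}\le1,\qquad \partial_\nu v|_\Gamma=0,\qquad \|v\|_{H^{1/2}(\Gamma)}\le\rho\le1 .
$$

Then $\|v\|_{L^2(\mathcal O)}\le C\rho^\theta$, where $C,\theta>0$ depend only on the sets and on $q_0$. By interior regularity, a bound of the same form holds in $L^\infty(\mathcal O)$.

**Zonal harmonics** [4, Chapter 2]. For each $k\ge0$ there are real homogeneous harmonic polynomials $H_{kj}$ of degree $k$ such that

$$
Z_k(x,y):=\sum_jH_{kj}(x)H_{kj}(y)=\int_{S^{d-2}}\big(x\cdot y+i\theta_1|x\wedge y|\big)^k\,d\theta . \tag{2.2}
$$

Here $d\theta$ is the uniform probability measure, $S^0=\{\pm1\}$, and $|x\wedge y|^2=(x\cdot x)(y\cdot y)-(x\cdot y)^2$. This is the addition theorem combined with Laplace's integral. In particular, $Z_k(x,x)=|x|^{2k}$.

**Polynomial approximation.** A function in $H^k$ of a cube is approximated in $L^2$ by polynomials of degree $n\ge1$ with error at most $Cn^{-k}$ times its norm [8]. A function that is real analytic near a compact subset of $\mathbb R^d$ is approximated uniformly on that set with error at most $Ce^{-cn}$, with constants depending on the function [22].

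## 3. What the Wasserstein Misfit Measures

We first undo the data normalization. We then extract the singly and doubly scattered parts of the data.

### 3.1 Data normalization

The next lemma is a quantitative form of the metric property proved in [13].

**Lemma 3.1 (Stability of the normalization).** *Each pair of traces satisfies*

$$
\|f-g\|_{L^\infty(0,T)}^6\le CT^2W_2^2(\tilde f,\tilde g).
$$

*Proof.* Let $a_f$ and $a_g$ be the means of $\sigma(f)$ and $\sigma(g)$ over $[0,T]$. They are bounded above and below by positive constants. Put

$$
r=T(\tilde f-\tilde g)=\frac{\sigma(f)}{a_f}-\frac{\sigma(g)}{a_g},\qquad \mu=\max_{[0,T]}|r|.
$$

By Lemma 2.2, $r$ and $r'$ are bounded. Hence $r$ has one sign and $|r|\ge\mu/2$ on an interval of length $c\mu$. Testing $\tilde f-\tilde g$ against the 1-Lipschitz tent function on that interval gives $c\mu^3/T\le W_1\le W_2$.

Both traces vanish at $t=0$, so $|a_f^{-1}-a_g^{-1}|\le\mu/\sigma(0)$. It follows that $|\sigma(f)-\sigma(g)|\le C\mu$, and therefore $|f-g|\le C\mu$. ∎

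### 3.2 Single and double scattering

Every compact subset of the half-space $\Omega$ lies in a ball whose closure is in $\Omega$. Choose concentric open balls $B\Subset D\Subset\Omega$ such that $B$ contains $K$ and the closure of the region $U$ under study. Let $\Phi$ be the standard fundamental solution of $-\Delta$, and put

$$
p=\mathbf 1_D\,(m+m_*).
$$

**Proposition 3.2 (The first two scattering terms).** *For harmonic functions $H_1,H_2,H\in H^1(D)$,*

$$
\Big|\int hH_1H_2\Big|\le C\varepsilon^\alpha\|H_1\|_{H^1(D)}\|H_2\|_{H^1(D)}, \tag{3.1}
$$

$$
\Big|\iint h(x)\,\Phi(x-y)H(x)H(y)\,p(y)\,dx\,dy\Big|\le C\varepsilon^\alpha\|H\|_{H^1(D)}^2 . \tag{3.2}
$$

*Proof.* **Step 1: continuation in space.** Choose a compact interval $\mathcal I\subset(0,\infty)$ of positive length on which $\hat w(\sqrt\lambda)\ne0$. For $\lambda\in\mathcal I$, the resolvent identity gives

$$
\mathcal E(x,y):=G^m_\lambda(x,y)-G^{m_*}_\lambda(x,y)=-\lambda\int_KG^m_\lambda(x,z)h(z)G^{m_*}_\lambda(z,y)\,dz . \tag{3.3}
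$$

In each variable, $\mathcal E$ solves $(-\Delta+\lambda m_*)\mathcal E=0$ outside $K$ and satisfies the Neumann condition. The maximum principle and interior estimates for the even extensions bound $\mathcal E$ and its gradient on $(\overline\Omega\setminus B)^2$.

By (2.1) and Lemmas 2.2 and 3.1,

$$
\|\mathcal E\|_{L^2(\Gamma_r\times\Gamma_s)}\le C\big((T^2J)^{1/6}+e^{-\sqrt\lambda T}\big)\le C\varepsilon^\alpha . \tag{3.4}
$$

Interpolation with the gradient bound gives an estimate of the same form in the supremum norm. A second interpolation gives it in $H^{1/2}$ in either variable, uniformly in the other.

Choose $\zeta\in C_c^\infty(D)$ equal to one near $\overline B$, and let $\mathcal S=\operatorname{supp}\nabla\zeta$. Apply the Cauchy estimate on a large half-ball with $\overline B$ removed. Use it first in $x$ for each $y\in\Gamma_s$, and then in $y$ for each $x\in\mathcal S$. This gives $|\mathcal E|\le C\varepsilon^\alpha$ on $\mathcal S\times\mathcal S$.

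**Step 2: products of solutions.** Let $v_1,v_2\in H^1(D)$ solve

$$
(-\Delta+\lambda m)v_1=0,\qquad(-\Delta+\lambda m_*)v_2=0.
$$

The functions $F_i=-2\nabla\zeta\cdot\nabla v_i-v_i\Delta\zeta$ are supported in $\mathcal S$. They satisfy $G^m_\lambda F_1=\zeta v_1$ and $G^{m_*}_\lambda F_2=\zeta v_2$. Integrating (3.3) against $F_1(x)F_2(y)$ gives

$$
\Big|\int hv_1v_2\Big|\le C\varepsilon^\alpha\|v_1\|_{H^1(D)}\|v_2\|_{H^1(D)},\qquad\lambda\in\mathcal I. \tag{3.5}
$$

**Step 3: continuation in frequency.** Normalize $H_1$ and $H_2$ in $H^1(D)$. With $\Delta_D$ the Dirichlet Laplacian, take

$$
v_1=H_1-\lambda(-\Delta_D+\lambda m)^{-1}(mH_1),\qquad v_2=H_2-\lambda(-\Delta_D+\lambda m_*)^{-1}(m_*H_2).
$$

Let $\lambda_1$ be the first eigenvalue of $-\Delta_D$. By the Lax–Milgram theorem, $v_1$ and $v_2$ are holomorphic $H^1(D)$-valued functions on $\operatorname{Re}\lambda>-\lambda_1/(2m_+)$. They are uniformly bounded on bounded subsets of this half-plane.

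Thus $I(\lambda)=\int hv_1v_2$ is holomorphic and bounded on a fixed open rectangle containing $0$ and $\mathcal I$. By (3.5) and the two-constants theorem, $|I|\le C\varepsilon^\alpha$ on a fixed disc about $0$. Hence

$$
|I(0)|+|I'(0)|\le C\varepsilon^\alpha .
$$

The bound on $I(0)$ is (3.1). For $H_1=H_2=H$,

$$
-I'(0)=\int hH\,(-\Delta_D)^{-1}(pH).
$$

The difference $\Phi*(pH)-(-\Delta_D)^{-1}(pH)$ is harmonic in $D$ and bounded in $H^1(D)$. Its contribution is controlled by (3.1), which proves (3.2). ∎

**Remark 3.3 (Other data).** The data enter the stability proofs only through (3.4). The results therefore also hold with the least-squares misfit as $J$. They hold for uniform source and receiver grids of small spacing $a$ as well, with $J$ the average over the traces and $\varepsilon+a$ in place of $\varepsilon$. The reason is that $\mathcal E^2$ is uniformly Lipschitz.

**Corollary 3.4 (Entire test functions).** *There is a constant $R$ such that every entire function $F$ on $\mathbb C^d$ satisfies*

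$$
\Big|\int hF\Big|\le C\varepsilon^\alpha\sup_{z\in\mathbb C^d,\ |z|\le R}|F(z)| .
$$

*Proof.* Let $\theta\perp\theta'$ be unit vectors and put $z_\theta=(\theta+i\theta')\cdot x$. All powers of $z_\theta$ and of $\bar z_\theta$ are harmonic. Expanding $(\theta\cdot x)^k=2^{-k}(z_\theta+\bar z_\theta)^k$ and using (3.1), we obtain

$$
\Big|\int h\,(\theta\cdot x)^k\Big|\le C^{k+1}\varepsilon^\alpha .
$$

The polarization formula

$$
x_{i_1}\cdots x_{i_k}=\frac1{2^kk!}\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\Big(\sum_js_jx_{i_j}\Big)^k
$$

costs a factor of at most $k^k/k!\le e^k$. Hence $|\int hx^\beta|\le C_1^{|\beta|+1}\varepsilon^\alpha$ for every multi-index $\beta$. Now sum the Taylor series of $F$, using Cauchy's estimates on the polydisc of radius $2C_1$. ∎

## 4. The Local Error Bound

Suppose the data forced $\|m-P\|=\|m_*-P\|$ in some norm. The triangle inequality would then give $\|m-m_*\|\le2\|m_*-P\|$. Estimate (3.2) with $H=1$ leads to a relation of this kind, but for a global norm, which sees every reflector in the model.

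We cannot insert a cutoff into (3.2), because $H$ must be harmonic. Instead we take a signed sum of products $H(x)H(y)$. It becomes both localized and positive after multiplication by the short-range part of $\Phi$.

### 4.1 A positive partition of unity

For real $\tau$, formula (2.2) gives

$$
\mathcal Z_\tau(x,y):=\sum_{k\ge0}\frac{\tau^k}{k!}Z_k(x,y)=e^{\tau x\cdot y}\int_{S^{d-2}}\cos\big(\tau\theta_1|x\wedge y|\big)\,d\theta . \tag{4.1}
$$

This function is entire on $\mathbb C^d\times\mathbb C^d$, where it satisfies

$$
|\mathcal Z_\tau(x,y)|\le e^{3|\tau||x||y|}. \tag{4.2}
$$

Let $N\ge1$ and let $\gamma_t(Y)=(4\pi t)^{-d/2}e^{-|Y|^2/(4t)}$ be the heat kernel. Split the Newtonian kernel as

$$
\Phi=\Phi_N+\Phi*\gamma_{1/(4N)},\qquad\Phi_N=\int_0^{1/(4N)}\gamma_t\,dt .
$$

Since $N/2\le1/(8t)$ in this integral,

$$
\int\Phi_N(Y)\,e^{N|Y|^2/2}\,dY\le2^{d/2}. \tag{4.3}
$$

For a measurable set $A\subset\mathbb R^d$, define

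$$
k_A(x,y)=\Big(\frac N\pi\Big)^{d/2}\int_A\mathcal Z_{-N}(x-a,y-a)\,da,
$$

$$
Q_A(v,v')=\iint v(x)\,\Phi_N(x-y)\,k_A(x,y)\,v'(y)\,dx\,dy .
$$

**Lemma 4.1 (Positive partition of unity).** *Let $v$ be real, bounded and compactly supported.*

*(i) $k_A+k_{A^c}=1$.*

*(ii) $0\le Q_A(v,v)\le(2\pi)^{-d}\int\min(1,|\xi|^{-2})\,|\hat v(\xi)|^2\,d\xi$.*

*(iii) Let $v'$ be measurable, and let $\rho$ be the distance between the supports of $v$ and $v'$. With $C$ depending only on $d$,*

$$
|Q_A(v,v')|\le C\|v\|_\infty\,e^{-N\rho^2/8}\int|v'(y)|\,e^{-N\operatorname{dist}(y,A)^2/4}\,dy .
$$

*Proof.* Put $X=(x+y)/2$, $Y=x-y$ and $b=X-a$. Let $b_\perp$ be the component of $b$ orthogonal to $Y$. Then

$$
(x-a)\cdot(y-a)=|b|^2-\tfrac14|Y|^2,\qquad|(x-a)\wedge(y-a)|=|Y||b_\perp| .
$$

For $Y\ne0$, rotation invariance in $Y^\perp$ turns (4.1) into

$$
\mathcal Z_{-N}(x-a,y-a)=e^{N|Y|^2/4}\,e^{-N|b|^2}\int_{S^{d-1}\cap Y^\perp}\cos\big(N|Y|\,\theta\cdot b\big)\,d\theta . \tag{4.4}
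$$

For $Y=0$ the last integral is replaced by one. For every unit vector $\theta$,

$$
\Big(\frac N\pi\Big)^{d/2}\int_{\mathbb R^d}e^{-N|b|^2}\cos\big(N|Y|\,\theta\cdot b\big)\,db=e^{-N|Y|^2/4}.
$$

This proves (i).

Next, $\operatorname{dist}(X,A)^2\ge\frac12\operatorname{dist}(y,A)^2-\frac14|Y|^2$. Hence (4.4) gives

$$
|k_A(x,y)|\le2^{d/2}e^{N|Y|^2/4}e^{-N\operatorname{dist}(X,A)^2/2}\le2^{d/2}e^{3N|Y|^2/8}e^{-N\operatorname{dist}(y,A)^2/4}.
$$

Together with (4.3), this proves (iii).

For positivity, observe that the integral in (4.1) is even in $\tau$. Thus $\mathcal Z_{-N}(x,y)=e^{-2Nx\cdot y}\mathcal Z_N(x,y)$, and

$$
\gamma_t(x-y)\,\mathcal Z_{-N}(x,y)=\frac{e^{-|x|^2/(4t)}\,e^{-|y|^2/(4t)}}{(4\pi t)^{d/2}}\;e^{(\frac1{2t}-2N)\,x\cdot y}\;\mathcal Z_N(x,y).
$$

The first factor is a positive kernel of rank one. The second is positive semidefinite when $t\le1/(4N)$. The third is positive semidefinite by (2.2). By the Schur product theorem, their product is positive semidefinite.

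Translating by $a$ and integrating in $t$ and $a$ gives $Q_A(v,v)\ge0$. The same holds for $A^c$, so (i) implies $Q_A(v,v)\le\int v\,(\Phi_N*v)$. Finally,

$$
\hat\Phi_N(\xi)=\frac{1-e^{-|\xi|^2/(4N)}}{|\xi|^2}\le\min(1,|\xi|^{-2}).
$$

This proves (ii). ∎

By (ii), $|v|_A=Q_A(v,v)^{1/2}$ is a seminorm, and the Cauchy–Schwarz inequality applies to $Q_A$. For compactly supported $\varphi\in W^{2,\infty}$, we also obtain

$$
|v|_A\le C\|v\|_{H^{-1}(\mathbb R^d)},\qquad|\Delta\varphi|_A\le\|\nabla\varphi\|_{L^2}. \tag{4.5}
$$

### 4.2 The regularization contained in the data

From now on $N$ is large, and constants do not depend on it. The letter $\eta$ denotes any quantity of the form

$$
\eta=C\big(\varepsilon^\alpha e^{CN}+e^{-cN}\big). \tag{4.6}
$$

Sums and square roots of such quantities are bounded by quantities of the same form. We will choose $N$ at the end.

**Lemma 4.2 (Growth of polynomials).** *Let $U$ be nonempty, bounded and open. If $\deg P\le n$ and $\|P\|_{H^{-1}(U)}\le M$, then*

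$$
|P(z)|\le C_1e^{C_1n(1+|z|)},\qquad z\in\mathbb C^d,
$$

*where $C_1$ depends only on $U$ and $M$.*

*Proof.* After an affine change of variables, $U$ contains the cube $[-1,1]^d$. Let $S$ be the maximum of $|P|$ on this cube. Let $\beta=\prod_i(1-x_i^2)$ on the cube and $\beta=0$ elsewhere.

Markov's inequality gives $|\nabla P|\le Cn^2S$ on the cube. Hence $|P|\ge S/2$ on a subcube of side $c(n+1)^{-2}$, and

$$
c(n+1)^{-4d}S^2\le\int\beta P^2\le M\|\nabla(\beta P)\|_{L^2}\le C(n+1)^2S .
$$

Thus $S\le C(n+1)^{4d+2}$. Now apply Bernstein's inequality $|q(z)|\le(1+2|z|)^n\max_{[-1,1]}|q|$ in one variable at a time. ∎

**Lemma 4.3 (The data measure local roughness).** *Let $A\Subset U\Subset B$ be nonempty open sets. Let $\chi\in C_c^\infty(U)$ equal one near $\overline A$, and fix $M>0$. There is $\kappa_0\in(0,1]$ such that every real polynomial $P$ with $\deg P\le\kappa_0N$ and $\|P\|_{H^{-1}(U)}\le M$ satisfies*

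$$
\big|Q_A(h,h)+2Q_A\big(h,\chi(m_*-P)\big)\big|\le\eta, \tag{4.7}
$$

$$
|\chi(m_*-P)|_A\le\|m_*-P\|_{H^{-1}(U)}+\eta . \tag{4.8}
$$

*Proof.* Let $n=\lfloor\kappa_0N\rfloor$. Choose $r>0$ so that $\chi=1$ within distance $r$ of $A$. We have

$$
p=h+2P+2\chi(m_*-P)+2q,\qquad q=(1-\chi)(\mathbf 1_Dm_*-P).
$$

For (4.7), it is enough to bound $Q_A(h,p)$, $Q_A(h,P)$ and $Q_A(h,q)$ by $\eta$.

**The term $Q_A(h,p)$.** Let $D'\Supset D$ be a ball. Interior estimates for harmonic functions give, for $a\in A$,

$$
\sum_j\|H_{kj}(\cdot-a)\|_{H^1(D)}^2\le C\int_{D'}|x-a|^{2k}\,dx\le C^{k+1}.
$$

Insert the series (4.1), which converges uniformly on bounded sets, and apply (3.2) to each term. This gives

$$
\Big|\iint h(x)\Phi(x-y)k_A(x,y)p(y)\,dx\,dy\Big|\le C\varepsilon^\alpha N^{d/2}\sum_k\frac{(CN)^k}{k!}\le\eta .
$$

This integral differs from $Q_A(h,p)$ by $\int hF_1$, where

$$
F_1(x)=\int_D(\Phi*\gamma_{1/(4N)})(x-y)\,k_A(x,y)\,p(y)\,dy .
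$$

For complex $z$ we have $|\gamma_{1/(4N)}(z)|=e^{N|\operatorname{Im}z|^2}\gamma_{1/(4N)}(\operatorname{Re}z)$. Together with (4.2), this shows that $F_1$ is entire and bounded by $Ce^{CN}$ on $|x|\le R$. Corollary 3.4 gives $|\int hF_1|\le\eta$.

**The term $Q_A(h,P)$.** It equals $\int hF_2$, where

$$
F_2(x)=\int_{\mathbb R^d}\Phi_N(Y)\,k_A(x,x-Y)\,P(x-Y)\,dY .
$$

For complex $x$ in a bounded set, (4.2) and Lemma 4.2 bound the product of the last two factors by

$$
Ce^{CN(1+|Y|)}\le Ce^{C'N}e^{N|Y|^2/2}.
$$

By (4.3), $F_2$ is entire and bounded by $Ce^{CN}$ on $|x|\le R$. Corollary 3.4 applies again.

**The term $Q_A(h,q)$.** On the support of $q$ we have $\operatorname{dist}(y,A)\ge r$. Hence $1+|y|\le C_2\operatorname{dist}(y,A)^2$ there. If $C_1C_2\kappa_0\le1/8$, Lemmas 4.1(iii) and 4.2 give

$$
|Q_A(h,q)|\le C\int_{\operatorname{dist}(y,A)\ge r}e^{-N\operatorname{dist}(y,A)^2/8}\,dy\le Ce^{-cN}.
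$$

This proves (4.7).

**Proof of (4.8).** Put $v=\chi(m_*-P)$, so that $\|v\|_\infty\le Ce^{Cn}$. Let $\Psi\in H_0^1(U)$ solve $-\Delta\Psi=m_*-P$ in $U$, and extend it by zero. Then

$$
\|\nabla\Psi\|_{L^2}=\|m_*-P\|_{H^{-1}(U)}\le C .
$$

A subscript $\ell$ will denote convolution with a standard mollifier supported in the ball of radius $\ell$. For $\ell<r/2$, write

$$
v=-\Delta\Psi_\ell+(v-v_\ell)+(v_\ell+\Delta\Psi_\ell).
$$

By (4.5), the first two terms have seminorms at most $\|\nabla\Psi\|_{L^2}$ and $C\ell e^{Cn}$, respectively.

The third term is supported in a fixed bounded set and vanishes within distance $r/2$ of $A$. It is bounded by $Ce^{Cn}\ell^{-1-d/2}$. By Lemma 4.1(iii), its seminorm is at most $Ce^{Cn}\ell^{-1-d/2}e^{-Nr^2/32}$.

Choose $\ell=e^{-Nr^2/(32(d+2))}$. After decreasing $\kappa_0$, both error terms are at most $Ce^{-cN}$. ∎

### 4.3 Near-best approximation

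It remains to pass from the seminorm $|h|_A$ back to the model error.

**Lemma 4.4 (Recovery of the local norm).** *Let $V\Subset A$ be bounded open sets. For real $\varphi\in W^{2,\infty}(\mathbb R^d)$ supported in $\overline V$,*

$$
\Big|\int h\varphi-Q_A(h,-\Delta\varphi)\Big|\le\eta\,\|\varphi\|_{H^2}. \tag{4.9}
$$

*Moreover,*

$$
\|h\|_{H^{-1}(V)}\le|h|_A+\eta . \tag{4.10}
$$

*Proof.* We have $-\Phi_N*\Delta\varphi=\varphi-\gamma_{1/(4N)}*\varphi$. By Lemma 4.1(i),

$$
\int h\varphi=Q_A(h,-\Delta\varphi)+Q_{A^c}(h,-\Delta\varphi)+\int h\,(\gamma_{1/(4N)}*\varphi).
$$

The second term is at most $Ce^{-cN}\|\Delta\varphi\|_{L^1}$ by Lemma 4.1(iii). The third is at most $C\varepsilon^\alpha e^{CN}\|\varphi\|_{L^1}$ by Corollary 3.4. This proves (4.9).

Now let $\varphi\in C_c^\infty(V)$ with $\|\nabla\varphi\|_{L^2}\le1$. For small $\ell$, apply (4.9) to $\varphi_\ell$ on a slightly larger set. Cauchy–Schwarz and (4.5) give

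$$
\Big|\int h\varphi\Big|\le C\ell+|h|_A+C\eta/\ell .
$$

Taking $\ell=e^{-c'N}$ with $c'$ small proves (4.10). ∎

**Theorem 4.5 (Local near-best approximation).** *Let $V\Subset U\Subset\Omega$ be nonempty open sets. There are $C,\alpha,\kappa>0$ such that, for every admissible pair $m,m_*$ and every $T\ge1$ with $\varepsilon\le1$,*

$$
\|m-m_*\|_{H^{-1}(V)}\le2E_n(m_*;U)+C\varepsilon^\alpha,\qquad n=\lfloor\kappa\log(1/\varepsilon)\rfloor .
$$

*The constants depend only on $d,m_\pm,K,\Gamma_s,\Gamma_r,w,\sigma,U,V$.*

*Proof.* Choose an open set $A$ with $V\Subset A\Subset U$, and a cutoff $\chi$ as in Lemma 4.3. A best approximation $P$ of any degree satisfies

$$
\|P\|_{H^{-1}(U)}\le2\|m_*\|_{H^{-1}(U)}\le M,
$$

with $M$ independent of $m_*$. Take $\kappa_0$ from Lemma 4.3, and let $P$ attain $E_n(m_*;U)$ for $n=\lfloor\kappa_0N\rfloor$.

By (4.7) and Cauchy–Schwarz,

$$
|h|_A^2\le2\,|h|_A\,|\chi(m_*-P)|_A+\eta .
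$$

Hence $|h|_A\le2|\chi(m_*-P)|_A+\sqrt\eta$. Combining this with (4.8) and (4.10) gives

$$
\|h\|_{H^{-1}(V)}\le2E_n(m_*;U)+C\big(\varepsilon^\alpha e^{CN}+e^{-cN}\big).
$$

Take $N=\frac{\alpha}{2C}\log(1/\varepsilon)$. The last term is then bounded by a constant times a positive power of $\varepsilon$. This proves the theorem for small $\varepsilon$. The remaining values are covered by increasing $C$, since $|h|\le m_+$. ∎

## 5. Model Recovery Below the Reflectors

We apply Theorem 4.5 first away from the reflectors and then across them. In this section the constants may depend on the restriction of $m_*$ to $U$. They do not depend on $m_*$ elsewhere, on $m$, or on $T$.

### 5.1 Recovery under a rough overburden

**Corollary 5.1 (Local rates).** *Let $V\Subset U\Subset\Omega$ be open, and let $m,m_*$ be admissible.*

*(i) If $m_*\in H^k(U)$ with $k\ge0$, then*

$$
\|m-m_*\|_{H^{-1}(V)}\le C\big(1+\log(1/\varepsilon)\big)^{-k-1}.
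$$

*(ii) If $m_*$ is real analytic in $U$, then*

$$
\|m-m_*\|_{H^{-1}(V)}\le C\varepsilon^\alpha .
$$

*Proof.* Apply Theorem 4.5 with an intermediate set $V\Subset U'\Subset U$. In case (ii), Section 2.3 gives $E_n(m_*;U')\le Ce^{-cn}$.

In case (i), take $\chi\in C_c^\infty(U)$ equal to one on $U'$. The vector field $X=-\nabla\Phi*(\chi m_*)$ belongs to $H^{k+1}$ of a cube containing $U$, and $\nabla\cdot X=m_*$ in $U'$. Approximate $X$ in $L^2$ by a polynomial field and take its divergence. This gives $E_n(m_*;U')\le C(1+n)^{-k-1}$. ∎

**Remark 5.2 (The layered example).** In the two-layer model of [13], $E_n(m_*;U)=0$ for every $U$ below the interface. The same is true if the upper layer is replaced by any measurable medium within the bounds.

Suppose also that $m$ is constant on the cells of a cubic grid of size $a$. Test $h$ against the sum of its cell values times rescaled bump functions. This gives $\|h\|_{L^2}\le C\varepsilon^\alpha/a$ on the union of the cells contained in $V$. The dependence on the number of unknowns is polynomial.

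### 5.2 The salt model

Polynomials approximate a jump slowly, so Theorem 4.5 gives only a logarithmic rate at a reflector. Salt, however, is often the fastest material in a model, and its velocity is known. If this velocity is imposed as the upper bound, the Hölder rate extends across the reflector.

**Theorem 5.3 (Recovery across a reflector).** *Let $S\subset U\Subset\Omega$ be open sets. Assume the following.*

- *The set $\Sigma=\partial S\cap U$ is a real analytic hypersurface with $S$ locally on one side, and $\Sigma\cap K$ is compact.*
- *We have $m_*=m_-$ in $S$.*
- *We have $m_*=F$ in $U\setminus\overline S$, where $F$ is real analytic in a neighborhood of $U\setminus S$ and $F>m_-$ on $\Sigma$.*

*Then for each open $V\Subset U$ there are $C,\alpha>0$ such that every $m$ forming an admissible pair with $m_*$ satisfies*

$$
\|m-m_*\|_{H^{-1}(V)}+\|m-m_*\|_{L^2(V\cap S)}\le C\varepsilon^\alpha .
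$$

The compactness condition holds if $\Sigma$ is a closed surface or if $K\subset U$. The theorem therefore covers the two-layer and circular-inclusion velocity models of [13], when the higher velocity is taken as the upper bound. The trial model need not have an interface.

*Proof.* Call $h$ *small* on an open set $\mathcal O$ if, for each $\chi\in C_c^\infty(\mathcal O)$, there is a bound $\|\chi h\|_{H^{-1}(\mathbb R^d)}\le C\varepsilon^\alpha$. By partitions of unity, this property passes to unions of open sets.

Corollary 5.1(ii) shows that $h$ is small on $U\setminus\Sigma$. It vanishes outside $K$. Hence it is small on $U\setminus\Sigma_0$, where $\Sigma_0=\Sigma\cap K$. It remains to treat a neighborhood of $\Sigma_0$, which we may assume to be nonempty.

**Step 1: a potential for the jump.** We use a version of the modified Schwarz potential [21]. The Cauchy–Kovalevskaya theorem gives an analytic solution, near $\Sigma_0$, of

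$$
\Delta\psi_0=F-m_-,\qquad\psi_0=\partial_\nu\psi_0=0\quad\text{on }\Sigma .
$$

On $\Sigma$ we have $\partial_\nu^2\psi_0=F-m_->0$. So there is an open neighborhood $U_0\Subset U$ of $\Sigma_0$ on which $\psi_0\ge0$, with $F$ and $\psi_0$ analytic near $\overline{U_0}$.

The function $\psi=\mathbf 1_S\psi_0$ belongs to $W^{2,\infty}_{\rm loc}(U_0)$. It satisfies

$$
m_*=F-\Delta\psi,\qquad h\psi\ge0\qquad\text{a.e. in }U_0. \tag{5.1}
$$

The inequality holds because $h=m-m_-\ge0$ in $S$.

**Step 2: localization.** Choose open sets with $\Sigma_0\subset V_0\Subset A\Subset U_0$. Let $\chi_0\in C_c^\infty(A)$ be nonnegative and equal to one on $V_0$. Let $\chi\in C_c^\infty(U_0)$ equal one near $\overline A$.

There are polynomials of degree $n$ that approximate $F$ uniformly on $U_0$ with error $Ce^{-cn}$. They are uniformly bounded on $U_0$, so Lemma 4.3 applies with $U_0$ in place of $U$. Let $P$ be the one with $n=\lfloor\kappa_0N\rfloor$. By (5.1),

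$$
\chi(m_*-P)=\chi(F-P)-\Delta(\chi_0\psi)+q,\qquad q=-\chi\,\Delta\big((1-\chi_0)\psi\big).
$$

Lemma 4.1(iii) gives $|Q_A(h,\chi(F-P))|\le\eta$.

The function $q$ is bounded, and its support is a compact subset of $U\setminus\Sigma_0$. Take $\chi_1\in C_c^\infty(U\setminus\Sigma_0)$ equal to one near this support. Since $h$ is small on $U\setminus\Sigma_0$, Cauchy–Schwarz and (4.5) give

$$
|Q_A(\chi_1h,q)|\le C\varepsilon^\alpha .
$$

The supports of $(1-\chi_1)h$ and $q$ are a fixed distance apart. Hence Lemma 4.1(iii) gives

$$
|Q_A((1-\chi_1)h,q)|\le Ce^{-cN}.
$$

**Step 3: the sign.** Insert these bounds into (4.7), and apply (4.9) to $\varphi=\chi_0\psi$. We obtain

$$
|h|_A^2+2\int h\,\chi_0\psi\le\eta .
$$

By (5.1), the integral is nonnegative. Thus $|h|_A\le\sqrt\eta$. Apply (4.10), and choose $N$ as a small multiple of $\log(1/\varepsilon)$. This shows that $h$ is small on $V_0$, and therefore on $U$.

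**Step 4: the strong norm.** Let $\chi_2\in C_c^\infty(U)$ be nonnegative and equal to one on $V$. Test $h$ against the Lipschitz function

$$
\chi_2\,\mathbf 1_S\,\min\{1,\operatorname{dist}(\cdot,\Sigma)/\ell\}.
$$

Since $h\ge0$ in $S$, for small $\ell$ this gives

$$
\int_{V\cap S}|h|\le C\ell+C\varepsilon^\alpha/\ell .
$$

Take $\ell=\varepsilon^{\alpha/2}$ and use $|h|\le m_+$ to obtain the $L^2$ bound. As before, values of $\varepsilon$ bounded away from zero are covered by increasing $C$. ∎

### 5.3 Noisy data

The insensitivity of $W_2$ to mean-zero noise [12] now transfers from the data to the model.

Use the linear scaling with $b>C_0+b_0$. Add to $g$ a jointly measurable noise $\zeta$. On each trace, let $\zeta$ be constant on each of $M$ equal time intervals, with independent mean-zero values bounded by $b_0$. The noise may be correlated between traces, and $b_0$ need not be small.

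**Corollary 5.4 (Noise of fixed amplitude).** *Let $M\ge4$ and $T=\log M$. With probability at least $1-C(\log M)^4M^{-1/2}$, every admissible $m$ whose misfit to the noisy data is at most that of $m_*$ has $\varepsilon\le2M^{-1/2}$. On this event, the errors in Corollary 5.1(ii) and Theorem 5.3 are at most $CM^{-\alpha}$ under their respective hypotheses.*

*Proof.* The normalized traces are bounded below by $c/T$. The distribution functions of $\tilde g$ and $\widetilde{g+\zeta}$ differ by at most $CT^{-1}\sup_t|\int_0^t\zeta|$. The quantile formula for $W_2$ therefore gives

$$
W_2\big(\tilde g,\widetilde{g+\zeta}\big)\le C\sup_{t\le T}\Big|\int_0^t\zeta\Big| .
$$

Let $J_\zeta$ be the misfit of $m_*$ to the noisy data. Doob's inequality gives $\mathbb EJ_\zeta\le CT^2/M$. By the triangle inequality, the misfit of $m$ to the clean data is at most $4J_\zeta$. Hence $\varepsilon\le4T^2J_\zeta+M^{-1}$, and Markov's inequality finishes the proof. ∎

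## 6. Limits of the Estimates

We now give examples that limit possible improvements. Assume that $V\cap K$ contains an open ball $B_0$, and fix a constant $m_0\in(m_-,m_+)$. Let $\mathcal X$ be the set of smooth media that equal $m_0$ outside $B_0$ and take values in $(m_-,m_+)$. With the $C^\infty$ topology, $\mathcal X$ is a Baire space.

The next lemma is a compression argument of Mandache's type [16, 20]. It uses the Borsuk–Ulam theorem, as in the theory of nonlinear widths [10].

**Lemma 6.1 (Nearly indistinguishable pairs).** *Let $m_1\in\mathcal X$, and let $k,M\ge1$ be integers. For every large $L$ there are $\Psi\in C_c^\infty(B_0)$ and $T\ge1$ such that*

$$
\|\Delta\Psi\|_{C^k}\le L^{-1},\qquad\|\nabla\Psi\|_{L^2}\ge L^{-k-d-3},
$$

*and the pair $m_1\pm\Delta\Psi$ has $\varepsilon\le L^{-M}$.*

*Proof.* For media in $\mathcal X$, reciprocity gives $(\Delta_x+\Delta_y)u=2m_0\partial_t^2u$ near $\overline{\Gamma_r}\times\overline{\Gamma_s}$. By Lemma 2.2 and elliptic regularity, all derivatives of the traces are bounded there, uniformly in time and in the medium.

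The traces also depend continuously on the medium, locally uniformly in time. Indeed, they are bounded and equicontinuous, and their Laplace transforms depend continuously on the medium by (3.3).

Fix a nonzero $\beta\in C_c^\infty(\mathbb R^d)$. Choose $I\ge cL^d$ points $x_i$ so that the functions $\beta(L(x-x_i))$ have disjoint supports in $B_0$. For $a\in S^{I-1}$, put

$$
\Psi_a=L^{-k-4}\sum_ia_i\,\beta\big(L(x-x_i)\big).
$$

These functions satisfy the two norm bounds when $L$ is large.

Let $T=(M+1)\log L$. Sample the traces on a grid of spacing $L^{-1/4}$ covering a fixed small neighborhood of $\overline{\Gamma_r}\times\overline{\Gamma_s}\times[0,T]$ in $\partial\Omega\times\partial\Omega\times\mathbb R$. The number of samples is at most $CTL^{(2d-1)/4}$, which is less than $I$.

By the Borsuk–Ulam theorem, there is an $a$ for which $m_1+\Delta\Psi_a$ and $m_1-\Delta\Psi_a$ give the same samples. Local polynomial interpolation then gives $\|f-g\|_{L^\infty(0,T)}\le C_jL^{-j}$ for every $j$, uniformly over the traces. Since

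$$
W_2^2(\tilde f,\tilde g)\le T^2\|\tilde f-\tilde g\|_{L^1}\le CT^2\|f-g\|_{L^\infty(0,T)},
$$

we obtain $\varepsilon\le C_jT^4L^{-j}+L^{-M-1}$. Taking $j=M+1$ completes the proof. ∎

**Theorem 6.2 (Sharpness).** *Assume that $V\cap K$ contains a ball $B_0$.*

*(i) The factor $2$ in Theorem 4.5 cannot be decreased, for any choice of $C,\alpha,\kappa>0$.*

*(ii) The set of $m_*\in\mathcal X$ for which some estimate $\|m-m_*\|_{H^{-1}(V)}\le C\varepsilon^\alpha$ holds for all $m\in\mathcal X$ and $T\ge1$ is meager in $\mathcal X$.*

*(iii) Let $f'[h]$ be the Born approximation to the change of the traces at the constant medium $m_0$. No estimate $\|h\|_{H^{-1}(V)}\le C\|f'[h]\|_\infty^\alpha$ holds for all $h$ with $m_0+h\in\mathcal X$, even with an infinite record.*

*Proof.* For $\Psi\in C_c^\infty(B_0)$,

$$
\|\Delta\Psi\|_{H^{-1}(V)}=\|\Delta\Psi\|_{H^{-1}(U)}=\|\nabla\Psi\|_{L^2}.
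$$

(i) Apply Lemma 6.1 with $m_1=m_0$ and $k=1$. Take $m_*=m_0+\Delta\Psi$ and $m=m_0-\Delta\Psi$. Then $E_n(m_*;U)\le\|\nabla\Psi\|_{L^2}$ for every $n$. A factor $\vartheta<2$ would give

$$
(2-\vartheta)L^{-d-4}\le CL^{-M\alpha}.
$$

This is false for large $L$ if $M\alpha>d+4$.

(ii) Let $\mathcal X_j$ be the set of $m_*$ for which the estimate holds with $C=j$ and $\alpha=1/j$. It is closed, by continuity of the traces. If it had an interior point $m_1$, then for some $k$ it would contain the pairs of Lemma 6.1 for large $L$. This would give

$$
2L^{-k-d-3}\le jL^{-M/j},
$$

which is false if $M>j(k+d+3)$. The set in question is contained in $\bigcup_j\mathcal X_j$, so it is meager.

(iii) Take $h_L=\phi(z)\cos(Lz_1)$, where $\phi\in C_c^\infty(B_0)$ is small and nonzero. Testing $h_L$ against itself gives $\|h_L\|_{H^{-1}(V)}\ge c/L$.

Let $\mathcal G_\omega$ be the outgoing fundamental solution in the constant medium, and let $\mathcal Fw$ be the Fourier transform of $w$. The time Fourier transform of $f'[h_L]$ is a constant times

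$$
\omega^2\,\mathcal Fw(\omega)\int h_L(z)\,\mathcal G_\omega(x-z)\,\mathcal G_\omega(z-y)\,dz .
$$

On $B_0$, every $z$-derivative of $\omega^2\mathcal G_\omega(x-z)\mathcal G_\omega(z-y)$ is bounded by a polynomial in $|\omega|$. The function $\mathcal Fw$ decreases rapidly. Integration by parts in $z_1$ therefore gives $\|f'[h_L]\|_\infty\le C_jL^{-j}$ for every $j$. ∎

## 7. Conclusion

We have shown that a small Wasserstein misfit on a long record controls the model locally. The media must obey pointwise bounds and agree outside a compact subsurface set, but neither has to be smooth. The error in a region is at most twice the polynomial approximation error of the true medium near that region, plus a power of the data error. The factor two is optimal.

A homogeneous or analytic region is therefore recovered at a Hölder rate under any overburden within the bounds. The same holds across the analytic boundary of a salt body whose velocity is the upper bound and whose surrounding sediment is analytic and slower. The linearized problem has no such stability even in a constant medium. Fine structure that is nearly invisible to single scattering still contributes a positive amount to the localized double-scattering form.

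Three questions remain open. The first is whether the Hölder rate holds across a reflector when neither side attains a velocity bound. The second is how $\alpha$ depends on aperture and depth. The third is why descent methods for $W_2$ reach these accurate models faster than those for least squares in the experiments of [13].
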